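# Reward is Enough Exactly for Conditionally Convex MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm that maximizes rewards in a Markov decision process (MDP) can serve as a subroutine for minimizing any convex function of the occupancy measure. We determine how far this extends beyond convexity. For an arbitrary Lipschitz function $f$ of the expected features, let $\Gamma_J(f)$ measure how badly Jensen's inequality can fail when one may first condition on an event of probability $1/J$. We prove that no algorithm making $K$ calls to a reinforcement learning (RL) subroutine has error below $\Gamma_{2K}(f)$. Conversely, $\tilde O(J/\delta^2)$ calls give error $2\Gamma_J(f)+O(\delta)$, in any dimension. The rate $J/\delta^2$ is optimal, and $\tilde O(J/\delta^4)$ calls remove the factor 2. This characterizes the objectives for which polynomially many rewards suffice. For additive objectives, we show that improving on the Fenchel duality gap takes exponentially many calls and is NP-hard in a known tabular MDP. We also determine the trade-off between calls and mutual information in skill discovery.

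## 1 Introduction

A policy $\pi$ in an MDP can be summarized by its expected feature vector $x_\pi$, for example its state-action occupancy measure. These vectors form a polytope $\mathcal K$, and RL optimizes a linear function over it:

$$\text{RL:}\qquad \max_{x\in\mathcal K}\ \lambda\cdot x. \tag{1}$$

Imitation, exploration, constraints and diversity lead instead to

$$\text{General objective:}\qquad f^{\rm OPT}=\min_{x\in\mathcal K} f(x). \tag{2}$$

Zahavy et al. (2021) showed that, for convex $f$, solving (1) for a suitable sequence of rewards solves (2). For non-convex $f$ their method only brackets $f^{\rm OPT}$ by weak duality. They also observed that skill discovery is a non-convex problem, although in practice it is treated with the same recipe. This leaves open which goals can be reached by maximizing rewards. Our answer is the following.

> *Problem (2) reduces to few instances of (1) if and only if $f$ satisfies Jensen's inequality after conditioning on an event of non-negligible probability.*

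**Firstly**, we define the conditional Jensen gap $\Gamma_J(f)$, which depends on $f$ alone. We prove that it lower bounds the error of every reduction to RL, including randomized reductions that use arbitrary rewards and observe exact occupancy measures.

**Secondly**, we give a meta-algorithm that nearly attains this bound for every Lipschitz $f$. It adds a *target player* to the usual two players. Its analysis rests on an entropy-like potential whose range does not depend on the dimension. In the convex case it recovers the $1/\sqrt K$ rate up to logarithms.

**Finally**, we apply these tools to the objectives in Table 1.

| Objective | Error | RL calls |
|---|---|---|
| Any $f$ | below $\Gamma_{2K}(f)$ | more than $K$ |
| Any $f$ | $2\Gamma_J(f)+\delta$ | $\tilde O(J/\delta^2)$ |
| Minimum of $J$ convex functions | $\delta$ | $\tilde\Theta(J/\delta^2)$ in the worst case |
| Convex, with any number of disjoint $m$-facet obstacles | $\delta$ | $\tilde O(m/\delta^2)$ |
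| $\frac1n\sum_i g(x_i)$ with duality gap $\Delta$ | $\Delta+\delta$ | $\tilde O(1/\delta^2)$ |
| The same objective | $\Delta-\delta$ | $\exp(\Omega(n\delta^2))$ |
| Discovery of $q$ skills on $n$ states | $\log_+\min\{q,n/\log K\}\pm O(\log\log nq)$ | $K$ |

*Table 1: The number of RL calls needed for various objectives, with Lipschitz constants normalized to 1. See Sections 3 and 6.*

## 2 Reinforcement Learning Preliminaries

We consider finite MDPs $(S,A,P,\gamma,d_0)$ with a fixed discount $\gamma\in(0,1)$ and a feature map $\phi:S\times A\to\mathbb R^n$. A policy $\pi$ has occupancy measure and feature vector

$$d_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s,a_t=a),\qquad x_\pi=\sum_{s,a}d_\pi(s,a)\phi(s,a).$$

Indicator features give $x_\pi=d_\pi$. The set $\mathcal K=\{x_\pi\}$ is a polytope, and mixing policies mixes their feature vectors (Puterman, 1994).

An *objective* is an $L$-Lipschitz function $f$ on a compact convex subset $X$ of the Euclidean unit ball. Its sublevel sets are $X_t=\{x\in X:f(x)\le t\}$. An MDP is *admissible* if $\mathcal K\subseteq X$. Logarithms are natural, $u_+=\max\{u,0\}$, and $\log_+u=(\log u)_+$.

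**Definition 1 (RL oracles and reductions).**

- An *exact oracle* receives any reward $r\in\mathbb R^{S\times A}$. It returns an optimal deterministic policy and its occupancy measure.
- A *$\tau$-accurate oracle* receives $\lambda$ with $\|\lambda\|\le1$. It returns a policy $\pi$ with $\lambda\cdot x_\pi\ge\max_{x\in\mathcal K}\lambda\cdot x-\tau$, and an estimate $p\in X$ with $\|p-x_\pi\|\le\tau$.
- A *reduction* is a possibly randomized algorithm that knows everything except $P$, calls an oracle, and outputs a possibly mixed policy. It has *error* $\varepsilon$ if, for every admissible MDP and every valid oracle, its output satisfies $f(x_\pi)\le f^{\rm OPT}+\varepsilon$ with probability at least $2/3$.

The meta-algorithm needs only the approximate oracle. Our lower bounds hold against the exact one.

## 3 A Meta-Algorithm for Solving Non-Convex MDPs via RL

For finitely supported distributions, write $\nu\le J\mu$ if $\nu(x)\le J\mu(x)$ for all $x$. These are exactly the distributions obtained from $\mu$ by conditioning on a possibly randomized event of probability at least $1/J$. Their means form the polytope

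$$Z_J(\mu)=\{\mathbb E_\nu[x]:\ \nu\le J\mu\},$$

known in statistics as a zonoid trimmed region (Koshevoy and Mosler, 1997).

**Definition 2 (Conditional Jensen gap).** For $J\ge1$,

$$\Gamma_J(f)=\sup_\mu\Big[\min_{z\in Z_J(\mu)}f(z)-\max_{x\in\operatorname{supp}\mu}f(x)\Big],$$

where $\mu$ ranges over finitely supported distributions on $X$.

The gap is nonnegative and nonincreasing in $J$. The condition $\Gamma_1(f)=0$ is the form of Jensen's inequality that characterizes quasi-convex functions. For any $\varepsilon\ge\Gamma_J(f)$, the definition gives

$$\operatorname{supp}\mu\subseteq X_t\quad\Longrightarrow\quad Z_J(\mu)\cap X_{t+\varepsilon}\neq\emptyset. \tag{3}$$

**Lemma 1.** *If $f$ is a minimum of $J$ quasi-convex functions, then $\Gamma_J(f)=0$. If $g$ is quasi-convex, then $\Gamma_J(\max\{f,g\})\le\Gamma_J(f)$ for every $f$.*

For the first claim, one of the $J$ functions attains the minimum on an event of probability at least $1/J$, and we condition on that event. For the second, $g$ is at most $\max_{\operatorname{supp}\mu}g$ throughout $Z_J(\mu)$.

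Our main result is that this gap governs the power of reward maximization.

**Theorem 1.** *Let $f$ be any objective, $J\ge1$ and $\delta\in(0,1)$.*

*(a) No reduction making $K\ge1$ calls to an exact oracle has error smaller than $\Gamma_{2K}(f)$.*

*(b) A deterministic reduction has error $2\Gamma_J(f)+3L\delta$ with $O\big(J\delta^{-2}\log^3(2J/\delta)\big)$ calls to a $\delta/8$-accurate oracle.*

*(c) A deterministic reduction has error $\Gamma_J(f)+3L\delta$ with $O\big(J\delta^{-4}\log^3(2J/\delta)\big)$ such calls.*

*(d) For every integer $J\ge1$ and $\delta\le1/18$, some 1-Lipschitz objective with $\Gamma_J=0$ requires $\Omega(J/\delta^2)$ exact calls for error $\delta$.*

Parts (b) and (c) are proved in Appendix A, and parts (a) and (d) in Appendix B. Let $J_\varepsilon(f)$ be the least integer $J$ with $\Gamma_J(f)\le\varepsilon$. Let $Q_\varepsilon(f)$ be the least number of exact calls with which error $\varepsilon$ is achievable. Parts (a) and (b) give the characterization announced above.

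**Corollary 1.** *For $0<\varepsilon\le L$,*

$$\tfrac12J_\varepsilon(f)-1\ \le\ Q_\varepsilon(f)\ \le\ \tilde O\big(J_{\varepsilon/4}(f)\,L^2/\varepsilon^2\big).$$

*Call a family $(f_n)$ with $\mathrm{poly}(n)$ Lipschitz constants* conditionally convex *if $J_\varepsilon(f_n)\le\mathrm{poly}(n,1/\varepsilon)$. Such a family can be solved with $\mathrm{poly}(n,1/\varepsilon)$ RL calls if and only if it is conditionally convex.*

The idea of the lower bound is as follows. Suppose that $f$ is small on the support of $\mu$ and large on $Z_J(\mu)$. Build an MDP that achieves all of $Z_J(\mu)$, together with one hidden point drawn from $\mu$. Any reward prefers the hidden point to all of $Z_J(\mu)$ with probability below $1/J$, so about $J$ rewards must be tried.

The upper bound says that this is the only obstruction. Algorithm 1 tests a level $t$, and an outer bisection finds the right level. The players are specified in Section 4.

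> **Algorithm 1: meta-algorithm for general objectives**
>
> **Input:** level $t$, and parameters $J$, $\varepsilon\ge\Gamma_J(f)$ and $\delta$.
>
> Set $V_1=X_t$. Call the oracle with $\lambda=0$ to get $(\pi_0,p_0)$.
>
> For $k=1,2,\dots$:
>
> 1. Let $C_k=\operatorname{conv}\{p_0,\dots,p_{k-1}\}$. If some point of $C_k$ is within $\delta$ of $X_{t+2\varepsilon}$, **return** the corresponding mixture of policies.
> 2. If $V_k=\emptyset$, **fail**.
> 3. The target player chooses $z_k\in X_{t+\varepsilon}$.
> 4. The reward player chooses $\lambda_k$.
> 5. The policy player answers $\lambda_k$ with $(\pi_k,p_k)$.
> 6. Set $V_{k+1}=\{x\in V_k:\ \lambda_k\cdot(x-p_k)\le\delta/4\}$.

Here $C_k$ holds what is known to be achievable, up to estimation error. The set $V_k$ holds the good points that have not been ruled out, and it need not be convex or connected.

**Remark 1.** Theorem 1 counts RL calls. The other steps use only $f$ and past answers, but we do not claim that they are computationally efficient.

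The lower bound also holds when we count episodes and allow arbitrary learning algorithms.

**Proposition 1.** *For every objective $f$, $K\ge1$ and $\varepsilon<\Gamma_{2K}(f)$, there is a class of admissible MDPs with two properties. For each $\lambda$, a single episode suffices to solve (1) exactly. No learner using $K$ episodes solves (2) with error $\varepsilon$ on the class.*

## 4 Target, Reward and Policy Players

The target and reward players each maintain a shrinking convex set of *distributions*, and each plays a near-minimizer of the same potential. We show that every RL call increases the potential of at least one of them. Throughout, $\theta=\delta^2/(16J)$.

### 4.1 A Dimension-Free Potential

Let $\mathcal P$ be the set of finitely supported distributions on the unit ball of a Euclidean space. Put $b=\log(128/\theta)$ and $m=\lceil\log_4(4/\theta)\rceil$. For $j=0,\dots,m$, let $u_j=2^{-j}$, and let $G_j$ be the centered Gaussian with covariance $\frac{u_j^2}{2b}I$. With $*$ denoting convolution, define

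$$F(\mu)=\sum_{j=0}^m u_j^2\ \mathrm{KL}(\mu*G_j\,\|\,G_j).$$

A *leader* of a nonempty convex set $M\subseteq\mathcal P$ is any $\mu\in M$ with $F(\mu)\le\inf_MF+\theta/64$.

A subset $M'\subseteq M$ *cuts* $\mu$ if some 1-Lipschitz affine function $v$ satisfies $\mathbb E_\mu[v_+^2]\ge\theta$, while $v\le0$ on the support of every member of $M'$.

**Lemma 2 (Few cuts).** *Let $M_1\supseteq M_2\supseteq\cdots$ be nonempty convex subsets of $\mathcal P$ with leaders $\mu_1,\mu_2,\dots$. The number of indices $k$ for which $M_{k+1}$ cuts $\mu_k$ is at most*

$$N_\theta=64(m+1)b/\theta=O\big(\theta^{-1}\log^2(2/\theta)\big).$$

A cut may exclude a large mass by a small margin, or a small mass by a large margin. The sum over scales credits both in proportion to $\mathbb E[v_+^2]$, and this gives the optimal dependence on $\delta$.

### 4.2 Target Player

The target player takes a leader $\mu_k$ of

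$$M_k=\{\mu\in\mathcal P:\operatorname{supp}\mu\subseteq V_k\}.$$

It then picks $z_k\in Z_J(\mu_k)\cap X_{t+\varepsilon}$, which exists by (3).

### 4.3 Reward Player

This player corresponds to the cost player of Zahavy et al. (2021), with the sign reversed. For convex $f$, one hyperplane certifies that $C_k$ contains no good point. In general we need a distribution over hyperplanes.

A *test* is a function $h(x)=\ell\cdot x-c$ with $\|\ell\|\le1$ and $|c|\le1$. We identify it with the point $(\ell,c)/\sqrt2$ in the unit ball of $\mathbb R^{n+1}$. Let $R_k$ be the set of finitely supported distributions $\rho$ over tests such that

$$h\le0\text{ on }C_k\ \text{ for all }h\in\operatorname{supp}\rho,\qquad \mathbb E_{h\sim\rho}\big[(h(z_i)-\delta/2)_+^2\big]\ge4\theta\ \text{ for all } i\le k. \tag{4}$$

These sets are convex and decrease with $k$.

**Lemma 3.** *Whenever Algorithm 1 reaches step 4, $R_k$ is nonempty.*

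The reward player takes a leader $\rho_k$ of $R_k$. It averages the tests that the current target violates:

$$\lambda_k=\frac{\mathbb E_{\rho_k}[w(h)\,\ell]}{\mathbb E_{\rho_k}[w(h)]},\qquad w(h)=(h(z_k)-\delta/2)_+. \tag{5}$$

The denominator is positive by (4), and $\|\lambda_k\|\le1$.

### 4.4 Policy Player

The policy player is any $\delta/8$-accurate oracle, run on the reward $\lambda_k\cdot\phi$. Whatever it answers, one of the other players makes progress.

**Lemma 4.** *Suppose that rounds $k$ and $k+1$ both reach step 5. If $\lambda_k\cdot(z_k-p_k)\ge\delta/2$, then $M_{k+1}$ cuts $\mu_k$. Otherwise $R_{k+1}$ cuts $\rho_k$.*

Any PAC algorithm for the environment class can play this role, with $p_k$ estimated from rollouts when the features are bounded. A union bound over the calls then turns Theorem 1(b) into a sample complexity bound. Its overhead over solving and evaluating one RL problem is $\tilde O(J/\delta^2)$.

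## 5 Convex Constraints

Suppose that we must also satisfy $x_\pi\in D$, where $D$ is a closed convex set that meets $\mathcal K$. Replace every $X_t$ in Algorithm 1 by $X_t\cap D$. Implication (3) still holds, since conditional means of distributions on $D$ lie in $D$. The lemmas above use no other property of the sublevel sets.

The same number of calls therefore gives a policy within distance $9\delta/8$ of $D$. Its objective exceeds the constrained optimum by at most $2\Gamma_J(f)+3L\delta$. No Slater condition is needed, and the number of constraints does not enter.

## 6 Examples

### 6.1 Forbidden Regions

Let $O_1,\dots,O_N$ be pairwise disjoint open polytopes in feature space, each with at most $m$ facets, representing behaviours to avoid. Let $o(x)$ be the distance from $x$ to the complement of their union.

**Proposition 2.** *For every convex objective $g$, $\Gamma_m(\max\{g,o\})=0$.*

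Thus $\tilde O(m/\delta^2)$ calls approximately meet a convex goal $g\le0$ while avoiding all the regions, whenever this is feasible. The bound depends on neither $N$ nor the dimension.

### 6.2 Additive Objectives

Let $g:[0,1]\to\mathbb R$ be $L$-Lipschitz, and let $f_n(x)=\frac1n\sum_{i=1}^n g(x_i)$ on $[0,1]^n$. This is an $L$-Lipschitz objective for the norm $\|x\|_2/\sqrt n$. For instance, $x_i$ can be the rescaled visitation frequency of state $i$.

Let $g^{**}$ be the convex envelope of $g$. Let $\Delta=\max(g-g^{**})$ be the duality gap, a standard measure of non-convexity (Aubin and Ekeland, 1976). The Fenchel dual game of Zahavy et al. sees only $g^{**}$, and so guarantees error $\Delta$ in the limit. This guarantee turns out to be optimal for every $g$.

**Theorem 2.** *Fix $g$ and $\eta>0$.*

*(a) Error $\Delta+\eta$ is achievable with $\tilde O(1+L^2/\eta^2)$ calls. It is achievable in polynomial time if the MDP is given explicitly.*

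*(b) Every reduction making $K\ge1$ exact calls has error at least $\Delta-L\sqrt{2\log(4K)/n}$.*

*(c) If $\eta<\Delta$, finding a $(\Delta-\eta)$-optimal policy in an explicitly given admissible MDP is NP-hard. Here $n$ is part of the input, and the features are rescaled state indicators.*

Among additive objectives, reward is therefore enough if and only if $g$ is convex.

### 6.3 Skill Discovery

Consider MDPs with $n$ states, plus a start state that is never re-entered. Let $x_\pi$ be the normalized occupancy of the $n$ states. The main term of DIAYN (Eysenbach et al., 2019) asks for $q$ policies that maximize the mutual information between skill and state:

$$I(x_1,\dots,x_q)=\frac1q\sum_{z=1}^q\mathrm{KL}(x_z\|\bar x),\qquad \bar x=\frac1q\sum_zx_z.$$

Zahavy et al. noted that minimizing this function gives the convex objective of GAIL. For maximization, a reduction outputs $q$ policies, and its error is the shortfall in $I$.

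**Theorem 3.** *If $m$ divides $n$ and $q$, every reduction making $K\ge1$ exact calls has error at least $\log m-\frac mn\log(2mK)$. For all $n,q\ge3$ and $K\ge2$, the optimal error is*

$$\log_+\min\Big\{q,\ \frac n{\log K}\Big\}\ \pm\ O(\log\log(nq)).$$

Take $q=m=2$. Even when two perfectly distinguishable skills exist, guaranteeing any fixed positive amount of information takes $e^{\Omega(n)}$ rewards. This holds however the intrinsic rewards are designed.

## 7 Discussion

Reductions from convex objectives to RL go back to Abbeel and Ng (2004) and Hazan et al. (2019). Zahavy et al. (2021) unified them using the game of Abernethy and Wang (2017). The global guarantees for general utilities in Zhang et al. (2020) and Lin et al. (2026) also assume convexity of $f$. Without it, Barakat et al. (2023) obtain stationary points. Eysenbach et al. (2022) describe the geometry of optimal skills. We are not aware of an earlier characterization that covers every objective.

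The closest antecedents are outside RL:

- Basu and Oertel (2017) minimize an unknown convex function over a known non-convex set by cutting at centerpoints, whose depth is controlled by a Helly number. Our target player follows this idea. Their progress measure is volume, so the resulting bounds depend on the dimension. Their general lower bound does not involve the depth parameter.
- Hanneke, Livni and Moran (2021) show that the mistake bound of proper online learning is governed by a dual Helly number and the Littlestone dimension. Corollary 1 has a similar form.
- Our hiding argument is related to the approximate fingerprints of Angluin (1990), to oracle bounds for norm maximization (Brieden et al., 2001), and to the symmetry gap of Vondrák (2013).

An RL oracle does not test a proposed point directly, and simulating such a test costs order $1/\delta^2$ calls. The reward player of Section 4.3 shares this cost among all targets. The potential in Lemma 2 combines information projections (Csiszár, 1975), Gaussian smoothing of margins (Langford and Shawe-Taylor, 2002) and a sum over scales as in chaining. The gadget in Theorem 2(c) follows the partition systems of Feige (1998), which Barman et al. (2021) adapted to concave coverage problems.

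Two questions remain. We do not know whether error $\Gamma_J+O(L\delta)$ is achievable with $\tilde O(J/\delta^2)$ calls. Also, the hard MDPs in Theorem 1(a) have very many actions. For small known MDPs the relevant barrier is computational, and we have located it only for additive objectives.

## A Upper Bound Proofs

We use one observation twice. If $z=\mathbb E_\nu[x]$ with $\nu\le J\mu$, and $v$ is affine, then Jensen's inequality gives

$$\mathbb E_\mu[v_+^2]\ \ge\ \tfrac1J\,\mathbb E_\nu[v_+^2]\ \ge\ \tfrac1J\,v(z)_+^2. \tag{6}$$

### A.1 Proof of Lemma 2

Shifting $G_j$ by a vector of norm at most 1 gives divergence at most $b/u_j^2$ from $G_j$. By convexity of KL, $0\le F\le(m+1)b$. Since $\inf_{M_k}F$ is nondecreasing, it suffices to show that each cut raises it by $\theta/64$.

Let $\mu$ be a leader of $M$, let $M'$ cut $\mu$ through $v$, and let $\mu'\in M'$. Put $Q_j=\mu*G_j$, $Q'_j=\mu'*G_j$ and $\bar Q_j=(Q_j+Q_j')/2$. Expanding the divergences gives

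$$F(\mu)+F(\mu')-2F\Big(\frac{\mu+\mu'}2\Big)=\sum_ju_j^2D_j,\qquad D_j=\mathrm{KL}(Q_j\|\bar Q_j)+\mathrm{KL}(Q'_j\|\bar Q_j). \tag{7}$$

Let $\alpha,\beta$ be the densities of $Q_j,Q'_j$. For $|s|\le1$ we have $(1+s)\log(1+s)+(1-s)\log(1-s)\ge s^2$. Taking $s=(\alpha-\beta)/(\alpha+\beta)$ gives the known bound (Topsøe, 2000)

$$D_j\ge\frac12\int\frac{(\alpha-\beta)^2}{\alpha+\beta}.$$

The integrand is nonnegative and at least $\alpha-3\beta$. Hence $D_j\ge\frac12\big(Q_j(E)-3Q'_j(E)\big)$ for every event $E$.

Take $E=\{v\ge u_j\}$. Convolution with $G_j$ adds to $v$ a centered Gaussian of variance at most $u_j^2/(2b)$. Therefore

$$Q_j(E)\ge\tfrac12\,\mu(v\ge u_j),\qquad Q_j'(E)\le e^{-b}=\theta/128.$$

Using $\sum_ju_j^2\le4/3$, we obtain

$$\sum_ju_j^2D_j\ \ge\ \frac14\sum_ju_j^2\,\mu(v\ge u_j)-\frac\theta{64}.$$

The function $v$ is nonpositive somewhere on the unit ball, so it is at most 2 on the ball. If $u_m\le v\le2$, some $u_j$ lies in $[v/2,v]$. Thus, on the ball,

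$$\sum_ju_j^2\,\mathbf 1\{v\ge u_j\}\ge(v_+^2-u_m^2)/4.$$

Since $u_m^2\le\theta/4$ and $\mathbb E_\mu[v_+^2]\ge\theta$, the quantity (7) is at least $3\theta/64-\theta/64=\theta/32$. Finally, $(\mu+\mu')/2\in M$, so

$$F(\mu')\ \ge\ 2\inf_MF-F(\mu)+\theta/32\ \ge\ \inf_MF+\theta/64.\qquad\blacksquare$$

### A.2 Proof of Lemma 3

Let $\omega$ be any distribution on $z_1,\dots,z_k$. These points lie in $X_{t+\varepsilon}$, so (3) gives a point $z\in Z_J(\omega)\cap X_{t+2\varepsilon}$.

The algorithm did not return in step 1, so $z$ is more than $\delta$ away from $C_k$. Hence there is a unit vector $\ell$ such that, with $c=\max_{x\in C_k}\ell\cdot x\in[-1,1]$, the test $h(x)=\ell\cdot x-c$ has $h(z)\ge\delta$. This test is nonpositive on $C_k$, and (6) gives

$$\mathbb E_{z_i\sim\omega}\big[(h(z_i)-\delta/2)_+^2\big]\ge\frac{\delta^2}{4J}=4\theta.$$

As $h$ ranges over the tests that are nonpositive on $C_k$, the vectors $\big((h(z_i)-\delta/2)_+^2\big)_{i\le k}$ form a compact subset of $\mathbb R^k$. Its convex hull is compact. By the minimax theorem, the hull contains a vector whose coordinates are all at least $4\theta$. This vector is a finite convex combination, and its weights define a member of $R_k$. $\blacksquare$

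### A.3 Proof of Lemma 4

Suppose that $\lambda_k\cdot(z_k-p_k)\ge\delta/2$. The function $v(x)=\lambda_k\cdot(x-p_k)-\delta/4$ is 1-Lipschitz and nonpositive on $V_{k+1}$, and $v(z_k)\ge\delta/4$. By (6), $\mathbb E_{\mu_k}[v_+^2]\ge\delta^2/(16J)=\theta$. So $M_{k+1}$ cuts $\mu_k$.

Suppose instead that $\lambda_k\cdot(z_k-p_k)<\delta/2$. With expectations under $\rho_k$, (5) gives

$$\mathbb E[w\,h(p_k)]=\mathbb E[w\,h(z_k)]-\mathbb E[w]\ \lambda_k\cdot(z_k-p_k)\ \ge\ \mathbb E\big[w\,(h(z_k)-\delta/2)\big]=\mathbb E[w^2].$$

By Cauchy–Schwarz and (4), $\mathbb E[h(p_k)_+^2]\ge\mathbb E[w^2]\ge4\theta$.

Let $v(h)=h(p_k)/2$. This is a linear function of $(\ell,c)/\sqrt2$ with gradient $(p_k,-1)/\sqrt2$, whose norm is at most 1. It is nonpositive on the support of every member of $R_{k+1}$, and $\mathbb E[v_+^2]\ge\theta$. So $R_{k+1}$ cuts $\rho_k$. $\blacksquare$

### A.4 Proof of Theorem 1(b)

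Take $\varepsilon=\Gamma_J(f)$. By Lemmas 2–4, every round that reaches step 5, except the last, is one of at most $2N_\theta$ cuts. Algorithm 1 therefore stops after at most $2N_\theta+2$ calls.

If it returns a policy $\pi$, then $x_\pi$ is within $\delta+\delta/8$ of $X_{t+2\varepsilon}$. Hence $f(x_\pi)\le t+2\varepsilon+9L\delta/8$.

If $t\ge f^{\rm OPT}$, it cannot fail. Indeed, an optimal $x^\star\in\mathcal K$ lies in $V_1$. It is never removed, because

$$\lambda_k\cdot x^\star\le\lambda_k\cdot x_{\pi_k}+\delta/8\le\lambda_k\cdot p_k+\delta/4.$$

Now bisect the interval $[t_-,t_+]=[\min_Xf,\max_Xf]$, whose length is at most $2L$. First run the algorithm at $t_+$. Then repeatedly run it at the midpoint, raising $t_-$ after a failure and lowering $t_+$ after a success. We always have $t_-\le f^{\rm OPT}$, and we hold a policy returned at level $t_+$.

After $\lceil\log_2(2/\delta)\rceil$ halvings, $t_+\le f^{\rm OPT}+L\delta$. The error is at most $2\varepsilon+3L\delta$, and the number of calls is $O(N_\theta\log(2/\delta))$. $\blacksquare$

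### A.5 Proof of Theorem 1(c)

Make three changes to Algorithm 1.

- Use $X_{t+\varepsilon}$ in step 1.
- Update $V$, its leader and the target $z$ only after a round with $\lambda_k\cdot(z-p_k)\ge\delta/2$.
- Use the max-margin reward (Gilbert, 1966; Abbeel and Ng, 2004). That is, set $\lambda_k=(z-\bar p)/D$, where $\bar p$ is the point of $C_k$ nearest to $z$ and $D=\|z-\bar p\|\in(\delta,2]$.

The first half of the proof of Lemma 4 still applies. By Lemma 2, at most $N_\theta+1$ targets are used.

In a round that keeps the target, $\lambda_k\cdot(p_k-\bar p)>D-\delta/2\ge D/2$. With $s=D^2/8\le1/2$,

$$\|z-\bar p-s(p_k-\bar p)\|^2\le D^2-sD^2+4s^2=D^2-D^4/16.$$

So $D^{-2}$ increases by at least $1/16$, and each target lasts $O(\delta^{-2})$ rounds. Correctness and bisection are as in A.4, with $\varepsilon$ in place of $2\varepsilon$. $\blacksquare$

## B Lower Bound Proofs

A *one-step MDP* has a start state $s_0$ and a set $T$ of absorbing states. Action $a$ at $s_0$ leads to a state drawn from a distribution $y_a$ on $T$, which we call its *law*. The law $y_\pi$ of a policy is the corresponding mixture.

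Given $\psi:T\to\mathbb R^n$, set $\phi(s_0,\cdot)=0$ and $\phi(s,\cdot)=\psi(s)/\gamma$ for $s\in T$. Then $x_\pi=\sum_sy_\pi(s)\psi(s)$. Under a reward $r$, the best return that starts with action $a$ is

$$\alpha(a)+R\cdot y_a,\qquad \alpha(a)=(1-\gamma)\,r(s_0,a),\quad R(s)=\gamma\max_{a'}r(s,a'). \tag{8}$$

For every finitely supported $\mu$ and every linear function $R$,

$$\mu\Big\{y:\ R\cdot y>\max_{z\in Z_J(\mu)}R\cdot z\Big\}<\frac1J. \tag{9}$$

Otherwise, conditioning on this event would give a point of $Z_J(\mu)$ that exceeds the maximum.

**Lemma 5 (Hiding).** *Let $\mu$ be a finitely supported distribution over laws on $T$, and let $Z=Z_J(\mu)$. Let $(y^1,\dots,y^m)$ be random, with each marginal equal to $\mu$. Fix $\eta>0$ and a reduction that makes $K$ exact calls and outputs $q$ policies. There is a one-step MDP, with a valid oracle, such that:*

1. *Some $m$ actions have as their laws a realization of $(y^1,\dots,y^m)$, and all other actions have laws in $Z$.*
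2. *With probability at least $1-mK/J-\eta$, every output has its law within $\ell_1$-distance $\eta$ of $Z$.*

*Proof.* Use $N$ actions, with $N$ large. For a query $r$, order the actions by decreasing $\alpha(a)$, breaking ties by index. Call the first $\lceil\sqrt N\rceil$ actions the *head*. The oracle returns the first optimal action in this order, and uses a fixed tie-breaking rule in absorbing states.

Let $W$ be the vertex set of $Z$. In the *blank* MDP, each action receives an independent uniform law from $W$. The *planted* MDP is obtained by replacing the laws of $m$ distinct uniformly random actions by $y^1,\dots,y^m$. These choices are independent of the blank MDP.

Fix the reduction's random seed. In a blank MDP, an answer is determined by the query, the returned action and its law. So at most $K(N|W|)^K$ different queries occur across all blank MDPs. The probability that the head of one of them misses some law in $W$ is at most

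$$K(N|W|)^K\,|W|\,(1-1/|W|)^{\sqrt N},$$

which tends to 0 as $N\to\infty$.

Condition on a blank MDP for which no head misses a law. This fixes the $K$ queries and $q$ outputs of the blank run. Each head contains an action whose law maximizes $R\cdot y$ over $Z$. By (8), the answer to the query therefore lies in the head.

The planted MDP gives the same answer, provided that no planted action is in the head and $R\cdot y^j\le\max_{z\in Z}R\cdot z$ for all $j$. By (9), the two runs coincide except with probability at most $mK/J+mK\lceil\sqrt N\rceil/N$.

The blank outputs put expected total weight $qm/N$ on the planted actions. By Markov's inequality, this weight is at most $\eta/2$ except with probability $2qm/(\eta N)$. In that case, each output's law in the planted MDP is within $\eta$ of its law in the blank MDP, which lies in $Z$.

All error terms other than $mK/J$ vanish as $N\to\infty$, uniformly in the seed. Averaging over the seed, some fixed planted MDP has the stated property. $\blacksquare$

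### B.1 Proof of Theorem 1(a)

Let $J=2K$ and $\varepsilon<\Gamma_J(f)$. Choose $\mu_0$ with $\min_{Z_J(\mu_0)}f>t+\varepsilon$, where $t=\max_{\operatorname{supp}\mu_0}f$. Let $T=\operatorname{supp}\mu_0$ and $\psi(s)=s$. Let $\mu$ be the distribution of the point mass at $s\sim\mu_0$.

The map $y\mapsto\sum_sy(s)\psi(s)$ sends $Z_J(\mu)$ onto $Z_J(\mu_0)$. It is 1-Lipschitz from $\ell_1$ to $\ell_2$.

Apply Lemma 5 with $m=q=1$. The resulting MDP is admissible and has $f^{\rm OPT}\le t$. With probability at least $1/2-\eta$, the output is within $\eta$ of $Z_J(\mu_0)$. For small $\eta$, this probability exceeds $1/3$ and such an output has $f(x_\pi)>t+\varepsilon$. $\blacksquare$

### B.2 Proof of Theorem 1(d)

Let $m=\lfloor1/(36\delta^2)\rfloor\ge9$. Take orthonormal vectors $e_j$ and $e_{ji}$, for $j\le J$ and $i\le m$. On the unit ball, define

$$f(x)=\min_{j\le J}\|x-e_j/\sqrt2\|.$$

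This function is 1-Lipschitz, and $\Gamma_J(f)=0$ by Lemma 1.

Let $\psi(T)$ be the vertex set of a simplex that contains the ball. Laws then correspond affinely to feature vectors. There are $Jm$ actions, and action $(j,i)$ has feature vector $(e_j+\sigma_{ji}e_{ji})/\sqrt2$. In the blank MDP, the $\sigma_{ji}$ are independent uniform signs. The planted MDP sets one uniformly chosen $\sigma_{ji}$ to 0, so that $f^{\rm OPT}=0$.

Suppose that a policy puts weight at most $1/4$ on the planted action. Let $W_j$ be its total weight on the actions $(j,\cdot)$. For every $j$,

$$\sqrt2\,\|x_\pi-e_j/\sqrt2\|\ \ge\ \max\Big\{1-W_j,\ \frac{W_j-1/4}{\sqrt m}\Big\}\ \ge\ \frac1{4\sqrt m}.$$

Hence $f(x_\pi)>1/(6\sqrt m)\ge\delta$. Success therefore requires weight above $1/4$ on the planted action, and at most three actions have such weight.

By (8), the return of action $(j,i)$ has the form $\beta_{ji}+\kappa_{ji}\sigma_{ji}$, where $\beta$ and $\kappa$ depend only on the query. Let the oracle read the $\sigma_{ji}$ in decreasing order of $\beta_{ji}+|\kappa_{ji}|$. It stops at the first action with $\kappa_{ji}\sigma_{ji}=|\kappa_{ji}|$, or when none remain, and returns the best action scanned. This action is optimal.

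In the blank MDP, each previously unread sign stops the scan with probability at least $1/2$. So $K$ calls read at most $2K$ distinct signs in expectation. The planted run equals the blank run unless the planted action is among those read.

The success probability is thus at most $(2K+3)/(Jm)$. For it to reach $2/3$, we need $K\ge Jm/6$. $\blacksquare$

### B.3 Proof of Proposition 1

Take $J=2K$, $\mu_0$ and $t$ as in B.1, and let $N\ge J$ be large. The absorbing states are the points of $\operatorname{supp}\mu_0$, with $\psi(s)=s$, and states $c_0,\dots,c_N$, with $\psi(c_i)=\mathbb E_{\mu_0}[x]$.

An MDP in the class is indexed by a point $x\in\operatorname{supp}\mu_0$ and an index $j\in\{1,\dots,N\}$. It has three kinds of actions.

- For each vertex of $Z_J(\mu_0)$, an action with a fixed known law realizes that vertex.
- Among actions $b_1,\dots,b_N$, the action $b_j$ leads to $x$ and the others lead to $c_0$.
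- For each set $E\subseteq\operatorname{supp}\mu_0$ with $\mu_0(E)<1/J$, a probe leads to $c_j$ if $x\in E$, and to $c_0$ otherwise.

Given $\lambda$, probe the set of support points at which $\lambda\cdot x$ exceeds its maximum over $Z_J(\mu_0)$. This probe exists by (9). If it reveals $j$, then $b_j$ is optimal. Otherwise the best vertex action is optimal.

For the lower bound, draw $x\sim\mu_0$ and $j$ uniformly and independently. Couple the learner's run with a run in which all probes and all $b_i$ lead to $c_0$. Each episode of the latter run exposes a difference with probability at most $1/J$. So the runs coincide with probability at least $1/2$.

The output of the latter run puts expected weight at most $1/N$ on $b_j$. Every other action has its feature vector in $Z_J(\mu_0)$. For large $N$, the output therefore has $f>t+\varepsilon\ge f^{\rm OPT}+\varepsilon$ with probability above $1/3$. $\blacksquare$

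## C Proofs for the Examples

### C.1 Proof of Proposition 2

By Lemma 1, it suffices to show that $\Gamma_m(o)=0$. Fix $\mu$ and let $t=\max_{\operatorname{supp}\mu}o\ge0$. We may assume that $o>t$ at the mean of $\mu$.

The mean then lies in a region $O=\{x:\min_{j\le m}h_j(x)>0\}$, where the $h_j$ are affine with unit gradients. The boundary of $O$ meets no other region, so $o=\min_jh_j$ on the closure of $O$.

Every support point satisfies $\min_jh_j\le t$. Hence some event $\{h_j\le t\}$ has probability at least $1/m$. Interpolate linearly from $\mu$ to its conditional distribution on this event. Every distribution on the path is at most $m\mu$.

Along the path, the value of $\min_jh_j$ at the mean moves continuously from above $t$ to at most $t$. Where it equals $t$, the mean lies in the closure of $O$ and has $o=t$. $\blacksquare$

### C.2 Proof of Theorem 2

**(a)** The function $\frac1n\sum_ig^{**}(x_i)$ is convex and $L$-Lipschitz, and it lies between $f_n-\Delta$ and $f_n$. Minimize it to accuracy $\eta$ using Theorem 1(b) with $J=1$. For an explicit MDP, replace $g^{**}$ by a fixed rational piecewise linear convex approximation, and solve a linear program over occupancy measures.

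**(b)** Choose $\xi$ with $g(\xi)-g^{**}(\xi)=\Delta$. There is a distribution $\alpha$ on at most two points with mean $\xi$ and $\mathbb E_\alpha g=g^{**}(\xi)$.

Since $\operatorname{Var}_\alpha g\le L^2/4$, Chebyshev's inequality shows that the event $f_n\le g^{**}(\xi)+L/\sqrt{2n}$ has probability at least $1/2$ under $\alpha^{\otimes n}$. Let $\mu$ be $\alpha^{\otimes n}$ conditioned on this event.

If $\nu\le J\mu$, then $\nu\le2J\alpha^{\otimes n}$. Its marginals therefore satisfy

$$\sum_i\mathrm{KL}(\nu_i\|\alpha)\le\mathrm{KL}(\nu\|\alpha^{\otimes n})\le\log(2J).$$

By Pinsker's inequality and Cauchy–Schwarz, the mean $z$ of $\nu$ has $\frac1n\sum_i|z_i-\xi|\le\sqrt{\log(2J)/(2n)}$. It follows that

$$\Gamma_J(f_n)\ \ge\ \Delta-\frac L{\sqrt{2n}}\Big(1+\sqrt{\log(2J)}\Big).$$

Take $J=2K$, use $\log(4K)\ge1$, and apply Theorem 1(a).

**(c)** An instance of Label Cover is a biregular bipartite graph on $U\cup V$, with a map $\sigma_e:\Sigma\to\Sigma'$ for each edge. A labeling satisfies $e=(u,v)$ if $\sigma_e$ sends the label of $u$ to the label of $v$. For every $\beta>0$, there are constant-size alphabets for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a $\beta$ fraction of the edges (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity).

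Choose $\beta$ with $L\sqrt\beta\le\eta/3$. Approximate $\alpha$ by the uniform distribution on a finite multiset $\Omega\subset[0,1]\cap\mathbb Q$ whose mean $\bar\omega$ satisfies

$$g(\bar\omega)-\mathbb E_\Omega\,g\ge\Delta-\eta/3.$$

The MDP starts at a uniform $u\in U$ and has action set $\Sigma$. Action $a$ draws a uniform edge $e=(u,v)$ at $u$ and a uniform $y\in\Omega^{\Sigma'}$. It moves to the absorbing state $(v,y)$ with probability $y_{\sigma_e(a)}$, and to a sink otherwise.

There are $n=|V||\Omega|^{|\Sigma'|}$ states $(v,y)$, so the construction has polynomial size. The features are the indicators of these states, multiplied by $n/\gamma$.

Fix a policy. Let $w_v(b)$ be the probability that $\sigma_e(a)=b$, given that the drawn edge ends at $v$. By biregularity $v$ is uniform, so

$$x_{v,y}=\sum_{b\in\Sigma'}w_v(b)\,y_b\in[0,1].$$

In particular, the MDP is admissible.

If the instance is satisfiable, playing a satisfying labeling makes every $w_v$ a point mass. Then $f^{\rm OPT}\le\mathbb E_\Omega\,g\le g(\bar\omega)-\Delta+\eta/3$.

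In the other case, take any policy. Label each $u$ by sampling its action, and independently label each $v$ by sampling from $w_v$. The expected fraction of satisfied edges is $\mathbb E_v\sum_bw_v(b)^2$, so this quantity is at most $\beta$. The coordinates of $y$ are independent, which gives $\mathbb E_{v,y}(x_{v,y}-\bar\omega)^2\le\beta$. Thus every policy has $f_n\ge g(\bar\omega)-\eta/3$.

In the satisfiable case, a $(\Delta-\eta)$-optimal policy has $f_n\le g(\bar\omega)-2\eta/3$. Evaluating it with a fixed rational piecewise linear approximation of $g$ distinguishes the two cases. $\blacksquare$

### C.3 Proof of Theorem 3

**Lower bound.** Partition the $n$ states uniformly at random into $m$ labeled classes of size $h=n/m$. Let $y^j$ be uniform on class $j$, and let $\mu$ be the common distribution of the $y^j$. Apply Lemma 5 with $J=2mK$. Assigning $q/m$ skills to each planted action achieves $I=\log m$.

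Let $x\in Z_J(\mu)$ be the mean of $\nu\le J\mu$. View $\mu$ and $\nu$ as distributions over sets $B$ of size $h$, so that $x(s)=\mathbb P_\nu(s\in B)/h$. With $u$ the uniform distribution on states,

$$h\,\mathrm{KL}(x\|u)=\mathbb E_\nu\log\prod_{s\in B}nx(s)\ \le\ \log\Big(J\,\mathbb E_\mu\prod_{s\in B}nx(s)\Big)\ \le\ \log J.$$

The first inequality uses Jensen's inequality and $\nu\le J\mu$. The second is Maclaurin's inequality, since the numbers $nx(s)$ average to 1.

We always have $I\le\frac1q\sum_z\mathrm{KL}(x_z\|u)$. So skills in $Z_J(\mu)$ achieve at most $\frac mn\log(2mK)$. Since $I$ is uniformly continuous, letting $\eta\to0$ in Lemma 5 proves the first claim.

For general $n$ and $q$, take $m=\lfloor\min\{q,n/\log(2nK)\}\rfloor$. If $m=0$, the claimed lower bound is trivial. Otherwise use $m\lfloor n/m\rfloor\ge n/2$ of the states.

Spreading the skills as evenly as possible over the classes achieves $I\ge\log(m/2)$. The reduction cannot guarantee more than $\frac{2m}n\log(2mK)\le2$. Its error is thus at least $\log m-3$. Since $\log(2nK)=O(\log n\cdot\log K)$, this is the claimed lower bound.

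**Upper bound.** Fix a real $m\ge1$. Query every state reward with entries in $\{0,1,\dots,\lfloor\log q\rfloor\}$ and at most $h=\frac nm\log q$ nonzero entries. There are at most $(1+n\log q)^h$ such rewards. Output the $q$-tuple of returned policies, with repetitions allowed, that has the largest $I$.

Let $x_1,\dots,x_q$ be optimal skills, with value $I^\star$ and average $\bar x$. Define

$$R_z(s)=\Big\lfloor\log\frac{x_z(s)}{m\,\bar x(s)}\Big\rfloor_+,$$

with $R_z(s)=0$ when $x_z(s)=0$. Then $R_z\le\log q$, and $\frac1q\sum_zx_z\cdot R_z\ge I^\star-\log m-1$.

At each state with $\bar x(s)>0$ we have $\sum_zx_z(s)/\bar x(s)=q$. So at most $q/m$ skills have $R_z(s)>0$, and the average support size of the $R_z$ is at most $n/m$. At most a $1/\log q$ fraction of the supports therefore have size above $h$. Replace those $R_z$ by zero, which lowers $\frac1q\sum_zx_z\cdot R_z$ by at most 1.

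Every $R_z$ is now one of the queries. Its answer $x'_z$ satisfies $x'_z\cdot R_z\ge x_z\cdot R_z$. Moreover, $\frac1q\sum_ze^{R_z(s)}\le1+1/m\le2$ for every $s$.

For any discriminator $\kappa(z\mid s)$, we have $I\ge\mathbb E\log(q\,\kappa(z\mid s))$ (Barber and Agakov, 2003). Choosing $\kappa(z\mid s)\propto e^{R_z(s)}$ gives

$$I(x'_1,\dots,x'_q)\ \ge\ \frac1q\sum_zx'_z\cdot R_z-\log2\ \ge\ I^\star-\log m-3.$$

Finally, set

$$m=\max\Big\{1,\ \frac{n\log q\cdot\log(1+n\log q)}{\log K}\Big\}.$$

Then at most $K$ calls are made. Since $0\le I\le\log q$, the error is at most $\min\{\log q,\ \log m+3\}$, which is the claimed upper bound. $\blacksquare$
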